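\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{geometry}

\newcommand{\osc}{\operatorname{osc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption}{Assumption}

\title{Exact Stratified MCMC for Non-Reversible Dynamics\\ with One Stored Point per Stratum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For reversible dynamics, one particle per stratum suffices for exact stratified sampling. We ask whether the same holds for non-reversible dynamics that can only be simulated forward, and show that it does. We turn the eigenvector version of the injection measure method of Earle and Mattingly into a time-homogeneous Markov chain that stores one point per stratum and has no asymptotic bias. The stratum to be updated is drawn with probability proportional to its current eigenvector weight divided by a fixed constant, and we prove that no other differentiable rule is exact. This step can be simulated without error, although the eigenvector is unknown, by a rejection test built from spanning trees. Under a Harnack condition, the weights of all $J$ strata are found to relative accuracy $\epsilon$ at a cost polynomial in $J$, $1/\epsilon$ and two local constants. The cost includes tuning, and depends neither on the mixing time nor on how rare the strata are.
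\end{abstract}

\section{Introduction}

Stratified Markov chain Monte Carlo (MCMC) divides the state space into strata and keeps a sampler running in each, so that rare regions receive as much attention as common ones. If the dynamics is reversible, each sampler needs a single point of memory. Moves that would leave the stratum are rejected, and time averages converge exactly to the restricted invariant distribution. For non-reversible dynamics this generally gives the wrong answer. A departing particle must be replaced by one drawn from the \emph{injection measure}, the unknown law of the points at which the stratum is entered. Nonequilibrium umbrella sampling \cite{WBD,DMTVW}, trajectory parallelization \cite{VV}, exact milestoning \cite{ABE} and the injection measure method \cite{EM} all estimate these laws self-consistently.

Earle and Mattingly \cite{EM} study two such iterations. The basic version moves the weights of the strata forward with the dynamics, and so inherits its metastability. The eigenvector version recomputes them as the invariant vector $z$ of the current matrix of transitions between strata. The theorems of \cite{EM} concern exact measures, that is, infinitely many particles. The eigenvector version is nonlinear, so there is no reason for its sampling errors to average out when the number of particles is fixed.

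The method is motivated in \cite{EM} by reading a rejected move as the arrival of a replacement particle. We take that picture literally and ask the following question.
\begin{quote}
\emph{Is there a replacement rule for non-reversible dynamics that stores a fixed number of points, uses only forward simulation, is exact in the way rejection is for reversible dynamics, and is not slowed down by metastability?}
\end{quote}

The answer is yes, with one point per stratum. Fix positive numbers $m_1,\dots,m_J$. At each step, apply the eigenvector update to one point in one stratum, choosing stratum $j$ with probability
\[
p_j\ \propto\ z_j/m_j .
\]
Our first theorem says that this chain is exact for every $m$, and bounds its error. Through $m$, the share of the updates given to each stratum can be set at will. The second says that no other differentiable rule is exact, however many points are stored. In particular, the uniform choice is biased. The third shows how to carry out a step exactly from finitely many trajectories, without knowing $z$. The fourth assumes that the exit laws from any two entry points of a stratum agree up to a factor $c$, and that each possible transition between strata has probability at least $g$. After a tuning phase of polynomial cost, all the weights are then obtained to relative accuracy $\epsilon$, with probability $1-\delta$, from an expected number
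\[
O\left(\frac{J^4}{c^4g\,\epsilon^2}\log\frac J\delta\right)
\]
of trajectories. The chain itself does not depend on $\epsilon$.

The closest earlier result is Aristoff's ergodic theorem \cite{Ar} for weighted ensemble \cite{HK}, which is a particle form of the basic version. That method is exact with a fixed number of particles, but its mean relaxes no faster than the unstratified chain. Aristoff points out that his estimate depends on the total weight being conserved. Our argument can be seen as conserving one weight in every stratum. For methods with an eigenvector step, the convergence theory in \cite{EM,EVK} treats the deterministic limit. Implementations reduce the bias by adding particles or pooling iterations \cite{DMTVW,SLWD}. Bounds on the relative error are available for equilibrium umbrella sampling \cite{DTVW,LSW}, where the target density is known up to a constant. To our knowledge, no earlier non-reversible scheme has been shown to be both exact at fixed memory and insensitive to metastability.

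The use of the Markov chain tree theorem for exact sampling from simulated transitions goes back to Lov\'asz and Winkler \cite{LW}; see also \cite{PW,CF}. Our rejection step is a Bernoulli factory of this kind. Related factories for polytopes appear in \cite{NPS}, and polynomial-time ones in \cite{PN}. Waiting for independent transitions to form a tree can take exponential time, and so can the algorithms of \cite{PW}, whose cost is governed by hitting or cover times. We avoid this with a leave-one-out test.

Section~\ref{sec:method} describes the method, and Section~\ref{sec:results} states the assumptions and theorems. Section~\ref{sec:examples} works through two examples. The proofs are in Section~\ref{sec:proofs}.

\section{An Exact Injection Measure Method}\label{sec:method}

\subsection{Intuition Behind the Algorithm}

Think of stratum $j$ as a tank whose contents are distributed according to the current injection measure. The eigenvector version resets the mass in the tank to $z_j$. With finitely many particles, $z_j$ is random and correlated with the contents, and this creates bias.

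We instead keep a fixed mass $m_j$ in the tank, and use $z_j$ as a flow rate. Mass is drawn from tank $j$ at rate $z_j$, run until it exits, and poured into the tank where it lands. Since $z$ is invariant, each tank receives as much as it loses, and its contents turn over at rate $z_j/m_j$. Nothing is ever reweighted. Over a long run, what has been drawn out must therefore match what has been poured in, so its distribution is invariant under the exit dynamics. This remains true however much the contents fluctuate.

It remains to produce events with probabilities proportional to $z_j$. Run one trajectory from every stratum, and draw an arrow to the stratum in which it ends. The probability that all arrows lead eventually to $j$ is proportional to $z_j$. When they do, the arrows lead from $j$ around a cycle and back to $j$. The last trajectory on that cycle turns out to deliver a correctly distributed replacement. Such events can be exponentially rare, so we search for them within a batch of trajectories, and correct for the search by a rejection test.

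\subsection{Setting and Notation}

We use the setting of \cite{EM}, with $J\ge2$ strata and underlying Markov kernel $P$. Overlapping strata are made disjoint by adding the index to the state. Let $A_j$ be the set of points at which stratum $j$ can be entered, and let $A=\bigcup_jA_j$. For $x\in A$, let $\Prob_x$ be the law of the \emph{trajectory} $\omega=(X_0,\dots,X_\tau)$ started at $x$ and stopped at its first change of stratum. This time is assumed finite. Any random exit threshold is included in $\Prob_x$. The exit kernel is
\[
Q(x,\cdot)=\Prob_x(X_\tau\in\cdot).
\]
We suppose that a $0$--$1$ matrix $B$ with zero diagonal is known, such that $Q(x,A_k)=0$ whenever $x\in A_j$ and $B_{jk}=0$. One may always take all off-diagonal entries equal to $1$.

Under the assumptions below, $Q$ has a unique invariant distribution $\nu^*=\sum_ja_j^*\nu_j^*$, where $a_j^*=\nu^*(A_j)>0$ and $\nu_j^*$ is a probability measure on $A_j$. If $\E_{\nu^*}\tau<\infty$, then for bounded functions $f$ on the original space we set
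\begin{equation}\label{eq:pi}
\pi(f)=\frac{\E_{\nu^*}\varphi_f}{\E_{\nu^*}\tau},\qquad\text{where}\quad \varphi_f(\omega)=\sum_{s=0}^{\tau-1}f(X_s).
\end{equation}
This measure is invariant for $P$, because $\E_{\nu^*}\varphi_{Pf-f}=\nu^*Qf-\nu^*f=0$.

Fix $L\ge1$; the main case is $L=1$. A \emph{configuration} $\bx$ consists of $L$ stored points $x_{j,1},\dots,x_{j,L}$ in each $A_j$. Let $\nu_j$ be their empirical distribution. Put $G_{jk}=\nu_jQ(A_k)$, and let $z=z(G)$ be the probability vector with $zG=z$. The injection measures produced by one iteration of the eigenvector version are
\[
\Phi_j(\cdot)=\frac1{z_j}\sum_iz_i\,\nu_iQ(\,\cdot\cap A_j).
\]
They are probability measures, and they satisfy
\begin{equation}\label{eq:balance}
\sum_jz_j\Phi_j=\sum_jz_j\,\nu_jQ .
\end{equation}

A \emph{rule} assigns to $G$ a positive probability vector $p(G)$. A \emph{scan chain} with rule $p$ is a Markov chain on configurations that moves as follows.
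\begin{enumerate}
\item Draw an index $I$ from $p(G)$.
\item Given $I=j$, draw a trajectory $\omega\sim\Prob_{\nu_j}$ and a point $y\sim\Phi_j$. They need not be independent.
\item Record $(I,\omega)$. Overwrite one of the stored points of stratum $j$, chosen uniformly and independently, by $y$.
\end{enumerate}
We write $(I^t,\omega^t)$ for the record made at step $t$, and $\bx^t$ for the configuration after it. For $m\in(0,\infty)^J$, the \emph{balanced rule} is
\begin{equation}\label{eq:rule}
p_j(G)=\frac{z_j(G)/m_j}{\sum_kz_k(G)/m_k}.
\end{equation}

Finally, for a nonnegative $J\times J$ matrix $C$, define
\[
w_j(C)=\sum_T\prod_{(i,k)\in T}C_{ik},\qquad Z(C)=\sum_j\frac{w_j(C)}{m_j},
\]
where $T$ runs over the spanning trees of $\{1,\dots,J\}$ directed towards $j$. The polynomial $Z$ is nondecreasing, homogeneous of degree $J-1$, and affine in each row. The Markov chain tree theorem \cite{AT} states that if $G$ is stochastic and irreducible, then $z_j(G)=w_j(G)/\sum_kw_k(G)$.

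\subsection{Statement of the Algorithm}

A \emph{selection} is a list $(\omega_1,\dots,\omega_J)$ of trajectories, with $\omega_i$ starting in $A_i$. Let $\sigma(i)$ be the stratum in which $\omega_i$ ends. The selection \emph{closes at $j$} if the arrows $i\to\sigma(i)$, $i\ne j$, form a tree directed towards $j$. In that case $j$ lies on a cycle of $\sigma$. If $i$ precedes $j$ on this cycle, we call the endpoint of $\omega_i$ the \emph{return point}. It belongs to $A_j$.

Algorithm~\ref{alg} gives one step of the method. Its parameters are $m$ and a batch size $M\ge1$.

\begin{algorithm}[ht]
\caption{One step of the exact injection measure method}\label{alg}
\begin{algorithmic}[1]
\Repeat
\State For each $i$, draw a new batch of $M$ independent trajectories from $\Prob_{\nu_i}$
\State $N_{ik}\gets$ the number of them that go from stratum $i$ to stratum $k$
\If{$Z(N)>0$}
\State Draw $j$ with probability $w_j(N)/(m_jZ(N))$
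\State Draw $(\omega_1,\dots,\omega_J)$ uniformly among the selections from the batch that close at $j$
\State $U_{ik}\gets\one\{\omega_i\text{ ends in }A_k\}$
\State Accept with probability $Z(N)/Z(N-U+B)$
\EndIf
\Until{a selection is accepted}
\State Record $(j,\omega_j)$
\State Overwrite a uniformly chosen stored point of stratum $j$ by the return point
\end{algorithmic}
\end{algorithm}

Since $U\le B$, the acceptance ratio is at most $1$. Each pass through the loop takes polynomially many arithmetic operations. Indeed, by the matrix-tree theorem, $w_j(C)$ is the determinant of $\operatorname{diag}(C\one)-C$ with row and column $j$ removed. The tree in line 6 can then be drawn one arrow at a time, each conditional probability being a ratio of two such determinants. Given the tree, the trajectories are chosen uniformly among those compatible with it. The batch is discarded after each pass, and only the $JL$ stored points affect the next step.

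\section{Main Results}\label{sec:results}

\subsection{Assumptions}

Our first assumption is the microscopic condition (A2) of \cite{EM}, with arbitrary minorizing measures, together with irreducibility. We need no rate of mixing between strata, and $Q$ may be periodic.

\begin{assumption}[A]
There are $c\in(0,1]$ and probability measures $\tilde\xi_j$ on $A$ such that $Q(x,\cdot)\ge c\,\tilde\xi_j$ for all $x\in A_j$. The matrix $\tilde G_{jk}=\tilde\xi_j(A_k)$ is irreducible.
\end{assumption}

Under (A), every configuration has $G\ge c\tilde G$, so $z$ and the $\Phi_j$ are well defined. For explicit cost bounds we use a two-sided version, which implies (A) with the same $c$.

\begin{assumption}[H]
There are $c,g\in(0,1]$ such that, for all $j$ and all $x,x'\in A_j$,
\[
Q(x,\cdot)\ge c\,Q(x',\cdot)\qquad\text{and}\qquad Q(x,A_k)\ge gB_{jk}\quad\text{for all }k.
\]
The matrix $B$ is irreducible.
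\end{assumption}

Both constants describe a single passage through a single stratum. The first inequality is what Harnack's inequality gives for an elliptic diffusion when the entry points lie well inside a bounded connected stratum.

Let $Y_t$ be the chain with kernel $Q$, and let $\rho_j=\inf\{t\ge1:Y_t\in A_j\}$. Our error bound involves
\[
\Gamma_j(x,\cdot)=\E\Big[\sum_{t=0}^{\rho_j-1}\one\{Y_t\in\cdot\}\,\Big|\,Y_0=x\Big],
\qquad
\Lambda=\max_{j,k}\,\sup_{x\in A_j}\frac{a_j^*\,\Gamma_j(x,A_k)}{a_k^*}.
\]
The ratio in $\Lambda$ has mean $1$ when $x\sim\nu_j^*$, so $\Lambda$ measures only the influence of the entry point. Lemma~\ref{lem:poisson} shows that $1\le\Lambda<\infty$ under (A), and that $\Lambda\le1/c$ under (H).

\subsection{Main Theorems}

Multiplying $m$ by a constant changes neither \eqref{eq:rule} nor Algorithm~\ref{alg}. In the analysis we scale it so that $\sum_ja_j^*/m_j=1$, and we write
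\[
q_j=a_j^*/m_j,\qquad q=\min_jq_j .
\]
For a function $\varphi$ of a trajectory, define
\[
S_n(\varphi)=\frac1n\sum_{t=1}^nm_{I^t}\,\varphi(\omega^t),
\qquad
\|\varphi\|_*=\sum_ja_j^*\sup_{x\in A_j}\big(\E_x\varphi^2\big)^{1/2}.
\]
The estimators used in practice are ratios such as $S_n(\varphi)/S_n(1)$, in which the unknown scale cancels.

The first theorem says that the balanced rule is exact. We prove it by lifting a solution of the Poisson equation for $Q$ to the space of configurations. No information about the mixing of the scan chain is needed.

\begin{theorem}\label{thm:exact}
Suppose that (A) holds. Consider a scan chain with the balanced rule, for any $m$, any $L\ge1$ and any initial configuration. If $\|\varphi\|_*<\infty$, then $S_n(\varphi)\to\E_{\nu^*}\varphi$ almost surely, and for all $n\ge1$,
\begin{equation}\label{eq:error}
\Big(\E\big|S_n(\varphi)-\E_{\nu^*}\varphi\big|^2\Big)^{1/2}
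\le\frac{\Lambda\|\varphi\|_*}{c\,q}\left(\frac5{\sqrt n}+\frac{4JL}{n}\right).
\end{equation}
Almost surely, the fraction of steps with $I^t=j$ tends to $q_j$, and the unweighted average of $\varphi(\omega^t)$ over those steps tends to $\E_{\nu_j^*}\varphi$.
\end{theorem}

If $\sup_x\E_x\tau^2<\infty$, it follows from \eqref{eq:pi} that $S_n(\varphi_f)/S_n(\tau)\to\pi(f)$. Also, the trajectories recorded in stratum $j$, laid end to end, form a process confined to that stratum whose time averages are exactly the equilibrium ones. This is the counterpart of rejection at the boundary that we asked for. The bound \eqref{eq:error} controls relative errors. For example, $\varphi=\one\{X_0\in A_j\}$ has $\|\varphi\|_*=\E_{\nu^*}\varphi=a_j^*$.

The second theorem is a converse. Fix an irreducible $B$ and a number $L\ge1$. Let $\mathcal G$ be the set of stochastic matrices with the same support as $B$. Call a rule on $\mathcal G$ \emph{exact} if the following holds for every exit kernel on a finite set that satisfies (H) for some $c,g$, and for every initial configuration: for each $j$, the empirical distribution of the starting points recorded in stratum $j$ converges almost surely to $\nu_j^*$. The proof tests the rule on kernels in which each point carries a sign that slightly affects the exits from one stratum.

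\begin{theorem}\label{thm:converse}
A differentiable rule on $\mathcal G$ is exact if and only if it is the balanced rule for some constant vector $m$. In particular, no constant rule is exact unless $B$ is a single directed cycle.
\end{theorem}

Within this class of chains, then, the parameter $m$ cannot be avoided. It plays the part of the weights in simulated tempering \cite{MP}: it affects the speed but not the limit.

The third theorem shows that the balanced chain can be run by forward simulation alone. The test in line 8 makes the weight given to a closing selection depend only on its root $j$ and on the trajectories \emph{outside} it, which are independent of it.

\begin{theorem}\label{thm:step}
Suppose that (A) holds. For every $M\ge1$, Algorithm~\ref{alg} terminates almost surely and performs one step of a scan chain with the balanced rule. Each pass through the loop is accepted with probability at least
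\[
\frac{Z(G)}{Z(G+B/M)}.
\]
If (H) holds and $M\ge J/g$, this is at least $1/e$, for every $m$ and every configuration.
\end{theorem}

The last theorem includes the cost of finding a good $m$. We do this by freezing the injection measures and releasing them one at a time. Write $n_j$ for the number of steps $t\le n$ with $I^t=j$, and put $\hat a_j=m_jn_j/\sum_km_kn_k$.

\begin{theorem}\label{thm:cost}
Suppose that (H) holds with known $c$ and $g$, and that one point of each $A_j$ is given. Take $L=1$ and $M=\lceil J/g\rceil$, and let $\delta,\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] From an expected number $O(J^5c^{-8}g^{-1}\log(J/\delta))$ of trajectories, one can compute a vector $m$ that satisfies $q\ge1/(3J)$ with probability at least $1-\delta$.
\item[(ii)] For any $m$ with $q\ge1/(3J)$, run $n=\lceil1800J^2c^{-4}\epsilon^{-2}\log(2J/\delta)\rceil$ steps. This uses an expected number $O(J^4c^{-4}g^{-1}\epsilon^{-2}\log(J/\delta))$ of trajectories. The error in \eqref{eq:error} is then at most $\epsilon\|\varphi\|_*$, and with probability at least $1-\delta$,
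\[
\frac{1-\epsilon}{1+\epsilon}\le\frac{\hat a_j}{a_j^*}\le\frac{1+\epsilon}{1-\epsilon}\qquad\text{for all }j.
\]
\end{enumerate}
The implied constants are absolute.
\end{theorem}

If the tuning in (i) fails, the chain may be slow, but it is still exact. We do not claim that the exponents are optimal.

\section{Two Examples}\label{sec:examples}

The first example shows the bias and its cancellation. Let $A_1=\{+,-\}$, $A_2=\{\alpha,\beta\}$ and $A_3=\{\gamma\}$. From $\pm$, the particle exits to $\alpha$ with probability $r_\pm$ and otherwise to $\gamma$, where $r_+=3/4$ and $r_-=1/4$. From $\gamma$ it exits to $\beta$ or to $A_1$ with equal probability. From $A_2$ it exits to $A_1$. On entering $A_1$ it receives an independent fair sign. If $r$ is the average of $r_\pm$ under $\nu_1$, then
\[
z\propto\Big(1,\ \frac{1+r}2,\ 1-r\Big),\qquad \Phi_2(\alpha)=\frac{2r}{1+r}.
\]
In equilibrium $r=1/2$, so $\nu_2^*(\alpha)=2/3$.

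Under the uniform rule, $r$ is in the long run an average of $L$ independent values. By strict concavity, the frequency of $\alpha$ in stratum $2$ is then below $2/3$ for every $L$. For $L=1$ it is $\frac12(\frac67+\frac25)=\frac{22}{35}$.

Under the balanced rule with $L=1$, a newly stored sign lasts $1/p_1$ steps on average. During that time, stratum $2$ receives on average $p_2/p_1=(m_1/m_2)(1+r)/2$ new points. This factor cancels the denominator of $\Phi_2$, and the frequency of $\alpha$ is
\[
\frac{r_++r_-}{(1+r_+)/2+(1+r_-)/2}=\frac23
\]
for every $m$.

The second example shows the gain over the basic version. Take one-point strata $-d,\dots,d$. The particle steps inward from the two ends, steps either way with equal probability from $0$, and elsewhere steps outward with probability $2/3$. An excursion from $-d$ reaches $0$ with probability $1/(2^d-1)$. Hence $\delta_{-d}Q^n$ gives mass at most $n/(2^d-1)$ to $\{0,\dots,d\}$, whose true mass is at least $1/2$. From this start, any scheme with mean $\delta_{-d}Q^n$ needs exponentially many iterations. On the other hand, (H) holds with $c=1$ and $g=1/3$, so the cost in Theorem~\ref{thm:cost} is polynomial in $d$.

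\section{Proofs}\label{sec:proofs}

\subsection{Exactness of the Balanced Rule}

When $Q$ is metastable, a solution of its Poisson equation can be very large. We will only need its oscillation within each stratum, $\osc_jh=\sup_{A_j}h-\inf_{A_j}h$. For a function $u$ on $A$, we write $\|u\|_*=\sum_ja_j^*\sup_{A_j}|u|$.

\begin{lemma}\label{lem:poisson}
Suppose that (A) holds. Then $Q$ has a unique invariant distribution $\nu^*$, all the $a_j^*$ are positive, and $1\le\Lambda<\infty$. If $u$ is bounded and $\nu^*u=0$, there is a bounded $h$ with $h-Qh=u$ and
\[
a_j^*\osc_jh\le\frac{2\Lambda}{c}\|u\|_*\qquad\text{for all }j.
\]
If (H) holds, then $\Lambda\le1/c$.
\end{lemma}

\begin{proof}
For $x\in A_j$ we have $Q(x,A_k)\ge c\tilde G_{jk}$. By irreducibility, there is $\eta>0$ such that, for every $x$ and $j$, some $t\le J-1$ satisfies $Q^t(x,A_j)\ge\eta$. Therefore the mean of $\rho_j$ is bounded uniformly in the starting point. Also, the kernel $\bar Q$ that stays put with probability $1/2$ and otherwise moves by $Q$ satisfies
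\[
\bar Q^J(x,\cdot)\ge2^{-J}\eta c\,\tilde\xi_1\qquad\text{for all }x.
\]
By Doeblin's theorem, $\bar Q$ has a unique invariant distribution $\nu^*$, and hence so does $Q$. Moreover, $h=\frac12\sum_{t\ge0}\bar Q^tu$ converges uniformly, and it solves $h-Qh=u$. Each $A_j$ is reached from every point, so $a_j^*>0$. It follows that $\Lambda<\infty$. Since $\Gamma_j(x,A_j)=1$ for $x\in A_j$, we have $\Lambda\ge1$.

For $x\in A_j$, let $R_j(x,\cdot)$ be the law of $Y_{\rho_j}$. Optional stopping gives
\[
h=\Gamma_ju+R_jh\qquad\text{on }A_j .
\]
The law $R_j(x,\cdot)$ is obtained from $Q(x,\cdot)$ by running the chain until it is in $A_j$. By (A), these laws therefore share a common component of mass $c$, and so $\osc_j(R_jh)\le(1-c)\osc_jh$. The definition of $\Lambda$ gives $|\Gamma_ju|\le\Lambda\|u\|_*/a_j^*$ on $A_j$. Thus $c\osc_jh\le2\Lambda\|u\|_*/a_j^*$.

For the last claim, let $k\ne j$. Let $v_{jk}(y)$ be the expected number of visits to $A_k$ made before the chain started at $y$ is first in $A_j$. Then $\Gamma_j(x,A_k)=Qv_{jk}(x)$ for $x\in A_j$. Kac's formula $\nu^*=a_j^*\,\nu_j^*\Gamma_j$ \cite[Chapter 10]{MT} gives
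\begin{equation}\label{eq:kac}
a_k^*/a_j^*=\nu_j^*Qv_{jk}.
\end{equation}
Under (H), $Q(x,\cdot)\le c^{-1}\nu_j^*Q$ for $x\in A_j$, and hence $\Gamma_j(x,A_k)\le c^{-1}a_k^*/a_j^*$.
\end{proof}

We now sum $h$ over the stored points, with the fixed masses $m_j$. The number of points in each stratum never changes, so differences of $h$ between strata do not enter.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\theta=\E_{\nu^*}\varphi$, and define
\[
u(x)=\E_x\varphi-\theta/m_j\qquad\text{for }x\in A_j .
\]
Since $\sum_ja_j^*/m_j=1$, we have $\nu^*u=0$ and $\|u\|_*\le\|\varphi\|_*+|\theta|\le2\|\varphi\|_*$. Take $h$ from Lemma~\ref{lem:poisson}, and put $b=\Lambda\|\varphi\|_*/(cq)$. Because $m_j\le a_j^*/q$ and $\Lambda/c\ge1$,
\begin{equation}\label{eq:bounds}
m_j\osc_jh\le4b,\qquad m_j\sup_{x\in A_j}(\E_x\varphi^2)^{1/2}\le b .
\end{equation}

Define
\[
F(\bx)=\sum_jm_j\sum_{l=1}^Lh(x_{j,l}),\qquad
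\Delta_t=m_{I^t}\varphi(\omega^t)+F(\bx^t)-F(\bx^{t-1}).
\]
Let $\mathcal F_{t-1}$ be the history before step $t$. Evaluate $\nu_j,z_j,p_j,\Phi_j$ at $\bx^{t-1}$, and put $\zeta=\sum_kz_k/m_k$, so that $p_jm_j=z_j/\zeta$. Given $I^t=j$, the point removed has law $\nu_j$ and the point added has law $\Phi_j$. Therefore
\begin{align*}
\E[\Delta_t\mid\mathcal F_{t-1}]
&=\sum_jp_jm_j\big(\E_{\nu_j}\varphi+\Phi_jh-\nu_jh\big)\\
&=\theta+\frac1\zeta\sum_jz_j\big(\nu_ju+\Phi_jh-\nu_jh\big)\\
&=\theta+\frac1\zeta\sum_jz_j\,\nu_j(u+Qh-h)=\theta,
\end{align*}
where the third equality is \eqref{eq:balance}. Summing over $t$ gives
\begin{equation}\label{eq:mart}
S_n(\varphi)-\theta=\frac1n\sum_{t=1}^n(\Delta_t-\theta)+\frac{F(\bx^0)-F(\bx^n)}n ,
\end{equation}
in which the $\Delta_t-\theta$ are martingale differences.

By \eqref{eq:bounds}, changing one stored point changes $F$ by at most $4b$. Hence $\E[\Delta_t^2\mid\mathcal F_{t-1}]\le25b^2$ and $|F(\bx^0)-F(\bx^n)|\le4JLb$. Orthogonality of martingale differences now gives \eqref{eq:error}. The strong law for martingale differences with bounded variances gives almost sure convergence. The final assertions follow by applying this convergence to $\one\{X_0\in A_j\}/m_j$ and to $\varphi\one\{X_0\in A_j\}/m_j$.
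\end{proof}

\subsection{No Other Rule Is Exact}

For a general rule, define
\[
r_{kl}(G)=\frac{z_k(G)\,p_l(G)}{z_l(G)\,p_k(G)}.
\]
Since $B$ is irreducible, the rule is balanced if and only if $r_{kl}$ is constant whenever $B_{kl}=1$. We will show that exactness forces all derivatives of these functions to vanish.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Balanced rules are exact by Theorem~\ref{thm:exact}. Conversely, let $p$ be exact. Fix $G^0\in\mathcal G$ and an index $i$. Let $D$ be a matrix supported on the entries $(i,l)$ with $B_{il}=1$, and with entries summing to zero. Such directions span the tangent space of the convex set $\mathcal G$. It is therefore enough to prove that $\partial_Dr_{kl}(G^0)=0$ whenever $B_{kl}=1$.

We first define the test kernels. Let $A_l=\{(k,l,s):B_{kl}=1,\ s=\pm1\}$. A point thus remembers its previous stratum and carries a sign. For small $\epsilon\ge0$, put
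\[
Q\big((k',k,s),(k,l,s')\big)=\big(G^0_{kl}+\epsilon sD_{kl}\big)\frac{2+ss'}4 .
\]
This kernel satisfies (H). Let $\bar s_k$ be the mean sign under $\nu_k$, and $s_k^*$ the mean sign under $\nu_k^*$. The matrix of a configuration is $G=G^0+\epsilon\bar s_iD$.

Choose an invariant law for the finite chain of configurations, and denote its expectation by $\langle\cdot\rangle_\epsilon$. Start the chain from this law. Stationarity gives $\langle p_j\Phi_j\rangle_\epsilon=\langle p_j\nu_j\rangle_\epsilon$. By exactness, for every function $f$,
\[
\frac1n\sum_{t=1}^n\one\{I^t=j\}\big(f(X_0(\omega^t))-\nu_j^*f\big)\to0\qquad\text{almost surely}.
\]
Taking expectations, we conclude that
\begin{equation}\label{eq:stat}
\langle p_j\Phi_j\rangle_\epsilon=\langle p_j\nu_j\rangle_\epsilon=\langle p_j\rangle_\epsilon\,\nu_j^*\qquad\text{for all }j.
\end{equation}

Fix $k,l$ with $B_{kl}=1$. On the two points $(k,l,\pm1)$, we have
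\[
p_l\Phi_l=r_{kl}\,p_k\,\nu_kQ\qquad\text{and}\qquad \nu_l^*=(a_k^*/a_l^*)\,\nu_k^*Q .
\]
By \eqref{eq:stat} with $j=l$, the measures $\langle r_{kl}p_k\nu_k\rangle_\epsilon Q$ and $\nu_k^*Q$ are proportional on these two points. For a measure $\mu$ on $A_k$ that gives masses $\mu_\pm$ to the two signs, the masses of $\mu Q$ on these points are
\[
(\mu_+,\mu_-)
\begin{pmatrix}G^0_{kl}+\epsilon D_{kl}&0\\0&G^0_{kl}-\epsilon D_{kl}\end{pmatrix}
\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix}.
\]
Both matrices are invertible. Hence the sign marginals of $\langle r_{kl}p_k\nu_k\rangle_\epsilon$ and $\nu_k^*$ are proportional, which means that $\langle r_{kl}\,p_k(\bar s_k-s_k^*)\rangle_\epsilon=0$. By \eqref{eq:stat} with $j=k$, we also have $\langle p_k(\bar s_k-s_k^*)\rangle_\epsilon=0$. Combining the two gives, for small $\epsilon>0$,
\begin{equation}\label{eq:cov}
\Big\langle\frac{r_{kl}(G^0+\epsilon\bar s_iD)-r_{kl}(G^0)}{\epsilon}\;p_k\,(\bar s_k-s_k^*)\Big\rangle_\epsilon=0 .
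\end{equation}

Along some sequence $\epsilon\to0$, the invariant laws converge to a law $\langle\cdot\rangle_0$ that is invariant for $\epsilon=0$. We claim that
\begin{equation}\label{eq:voter}
\langle\bar s_i\rangle_0=0\qquad\text{and}\qquad\langle\bar s_i\bar s_k\rangle_0>0 .
\end{equation}
When $\epsilon=0$, we always have $G=G^0$. A step chooses a point to overwrite and a parent among the stored points. With probability $1/2$ it copies the sign of the parent, and otherwise it uses a fresh fair sign. All these choices are independent of the signs.

Run $n$ steps from the invariant law. With probability tending to $1$, some block of $JL$ consecutive steps overwrites all the stored signs with fresh ones. On this event, and given the choices, any two final signs are fair. They are equal if they descend from the same fresh sign, and independent otherwise. With a positive probability that does not depend on $n$, the last few steps create a fresh sign in stratum $i$ and copy it along a fixed simple path from $i$ to $k$. In that case the conditional mean of $\bar s_i\bar s_k$ is at least $L^{-2}$. Letting $n\to\infty$ proves \eqref{eq:voter}.

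Since $|s_k^*|\le1$ and $\langle\bar s_i\rangle_0=0$, the limit of \eqref{eq:cov} is
\[
\partial_Dr_{kl}(G^0)\;p_k(G^0)\;\langle\bar s_i\bar s_k\rangle_0=0 .
\]
Thus $\partial_Dr_{kl}(G^0)=0$, and the rule is balanced.

Finally, a constant rule can be balanced only if $z$ is constant on $\mathcal G$. If $B$ is not a single cycle, some row allows a direction $D\ne0$. Then $zG^0=z=z(G^0+\epsilon D)$ would give $zD=0$, which is impossible because $z_i>0$.
\end{proof}

\subsection{Exact Simulation of a Step}

We begin with a single selection, and identify the law of its return point.

\begin{lemma}\label{lem:cycle}
Let $\omega_i\sim\Prob_{\nu_i}$, $1\le i\le J$, be independent. This selection closes at $j$ with probability $w_j(G)$. Given that it does, $\omega_j$ has law $\Prob_{\nu_j}$ and the return point has law $\Phi_j$.
\end{lemma}

\begin{proof}
Let $\mathcal C_j$ be the event of closing at $j$. It has probability $w_j(G)$ by the definition of $w_j$, and it is independent of $\omega_j$. On $\mathcal C_j$, the map $\sigma$ has exactly one cycle, and the selection closes at precisely the indices on that cycle. So for $i\ne j$, the event that $\mathcal C_j$ occurs and $i$ precedes $j$ on the cycle is $\mathcal C_i\cap\{\sigma(i)=j\}$. Since $\mathcal C_i$ is independent of $\omega_i$, the return point $y$ satisfies
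\[
\Prob(\mathcal C_j,\ y\in\cdot)=\sum_{i\ne j}w_i(G)\,\nu_iQ(\,\cdot\cap A_j)=w_j(G)\,\Phi_j(\cdot).
\]
The last equality uses the tree theorem and $\nu_jQ(A_j)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
The support of $B$ contains that of $\tilde G$, so $Z(N-U+B)\ge Z(B)>0$. A batch contains $M^J$ selections, indexed by $\{1,\dots,M\}^J$. Of these, $Mw_j(N)$ close at $j$. Fix $j$ and one selection index, and let $U$ be the matrix of that selection. Given the batch, the probability that this pair is drawn and accepted is zero unless the selection closes at $j$. If it does close at $j$, the probability is
\begin{equation}\label{eq:loo}
\frac{w_j(N)}{m_jZ(N)}\cdot\frac1{Mw_j(N)}\cdot\frac{Z(N)}{Z(N-U+B)}=\frac1{m_jM\,Z(N-U+B)} .
\end{equation}

The matrix $N'=N-U$ counts the trajectories outside the selection. It is independent of the selection, and its rows are independent multinomial vectors with $\E N'=(M-1)G$. Let $\Psi$ be a bounded function of a selection. Taking expectations in \eqref{eq:loo} and summing over the $M^J$ indices gives
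\[
\E\big[\Psi\,;\ j\text{ is drawn and the pass is accepted}\big]=\frac{\chi}{m_j}\,\E[\Psi\,;\mathcal C_j],
\qquad \chi=\E\,\frac{M^{J-1}}{Z(N'+B)}.
\]
On the left, $\Psi$ is evaluated at the selection drawn in line 6. On the right, it is evaluated at an independent selection as in Lemma~\ref{lem:cycle}.

The constant $\chi$ depends on neither $j$ nor $\Psi$. So, given acceptance, $j$ has probability proportional to $w_j(G)/m_j$, which is \eqref{eq:rule}. Given $j$ as well, the accepted selection is an independent selection conditioned on $\mathcal C_j$. By Lemma~\ref{lem:cycle}, the recorded trajectory and the return point have the laws required of a scan chain.

The probability of acceptance is $\chi Z(G)$. As $Z$ is affine in each row and the rows of $N'$ are independent,
\[
\E Z(N'+B)=Z\big((M-1)G+B\big)\le M^{J-1}Z(G+B/M).
\]
Jensen's inequality gives $\chi\ge1/Z(G+B/M)$, which is the stated bound. The passes are independent and identically distributed, so the loop terminates almost surely. Under (H) we have $B\le G/g$, and for $M\ge J/g$ this gives
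\[
Z(G+B/M)\le\Big(1+\frac1{gM}\Big)^{J-1}Z(G)\le e\,Z(G).\qedhere
\]
\end{proof}

\subsection{Tuning and Total Cost}

We first turn \eqref{eq:mart} into a tail bound for the weights.

\begin{lemma}\label{lem:tail}
Suppose that (H) holds, $L=1$ and $\epsilon,\delta\in(0,1)$. If $n\ge200\,c^{-4}q^{-2}\epsilon^{-2}\log(2J/\delta)$, then with probability at least $1-\delta$,
\[
|m_jn_j/n-a_j^*|\le\epsilon a_j^*\qquad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:mart} to $\varphi=\one\{X_0\in A_j\}$. Then $S_n(\varphi)=m_jn_j/n$, $\theta=a_j^*$ and $b\le a_j^*/(c^2q)$. Since $J\le1/q$, the last term of \eqref{eq:mart} is at most $4Jb/n\le\epsilon a_j^*/2$ in absolute value. The variables $\Delta_t$ lie in $[-5b,5b]$. By the Azuma--Hoeffding inequality, the martingale term exceeds $\epsilon a_j^*/2$ in absolute value with probability at most
\[
2\exp\big(-n\epsilon^2c^4q^2/200\big)\le\delta/J .
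\]
A union bound over $j$ completes the proof.
\end{proof}

For positive vectors $v,v'$, let
\[
R(v,v')=\frac{\max_jv_j/v_j'}{\min_jv_j/v_j'} .
\]
This quantity is unchanged by rescaling either vector, and $R(v,v'')\le R(v,v')R(v',v'')$. Since the $q_j$ sum to $1$,
\begin{equation}\label{eq:q}
q\ge\frac1{J\,R(m,a^*)} .
\end{equation}

Let $x_j^\circ\in A_j$ be the given points. For $0\le k\le J$, modify the dynamics so that, in every stratum $j>k$, each trajectory starts from $x_j^\circ$ regardless of the entry point. Call the resulting exit kernel $Q^{(k)}$, and its equilibrium weights $a^{(k)}$. Each $Q^{(k)}$ can be simulated, and satisfies (H) with the same constants. Also, $Q^{(J)}=Q$. The next lemma says that releasing one stratum changes the weights by a bounded factor.

\begin{lemma}\label{lem:release}
Under (H), $R(a^{(k-1)},a^{(k)})\le c^{-2}$ for $1\le k\le J$.
\end{lemma}

\begin{proof}
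The kernels $Q^{(k-1)}$ and $Q^{(k)}$ agree at starting points outside $A_k$. For $j\ne k$, the function $v_{kj}$ from the proof of Lemma~\ref{lem:poisson} is therefore the same for both. By \eqref{eq:kac}, there is a probability measure $\mu$ on $A_k$ such that
\[
a_j^{(k-1)}/a_k^{(k-1)}=Qv_{kj}(x_k^\circ),\qquad a_j^{(k)}/a_k^{(k)}=\mu Qv_{kj}.
\]
By (H), the quotient of these two numbers lies in $[c,1/c]$. For $j=k$ the corresponding quotient is $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
By Theorem~\ref{thm:step}, a step uses at most $eJM=O(J^2/g)$ trajectories on average. This holds for every $m$, every configuration and every $Q^{(k)}$.

For (ii), $q\ge1/(3J)$ and the choice of $n$ allow us to apply Lemma~\ref{lem:tail}. Normalizing gives the bounds on $\hat a_j$. Since $n\ge J^2$ and $\Lambda\le1/c$, the right side of \eqref{eq:error} is at most $27Jc^{-2}n^{-1/2}\|\varphi\|_*\le\epsilon\|\varphi\|_*$.

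For (i), put $\delta'=\delta/(J+1)$. We construct vectors $m^{(0)},\dots,m^{(J)}$, and call stage $k$ successful if $R(m^{(k)},a^{(k)})\le3$.

The vector $a^{(0)}$ is invariant for the matrix $G^\circ_{jl}=Q(x_j^\circ,A_l)$. Estimate this matrix by the empirical frequencies $\hat G$ of $\lceil12J^2g^{-1}\log(2J^2/\delta')\rceil$ trajectories per stratum. Set $m^{(0)}_j=w_j(\hat G)$, replacing any zero by $1$. By the multiplicative Chernoff bound, with probability at least $1-\delta'$,
\[
\Big(1-\frac1{2J}\Big)G^\circ\le\hat G\le\Big(1+\frac1{2J}\Big)G^\circ .
\]
On this event the tree theorem gives an entrywise bound of the type in \cite{OC}:
\[
R(m^{(0)},a^{(0)})\le\Big(\frac{2J+1}{2J-1}\Big)^{J-1}\le e<3 .
\]

At stage $k\ge1$, run Algorithm~\ref{alg} for $Q^{(k)}$, with parameter $m^{(k-1)}$, for
\[
n=\big\lceil7200\,J^2c^{-8}\log(2J/\delta')\big\rceil
\]
steps. Set $m_j^{(k)}=m_j^{(k-1)}\max(n_j,1)$. If stage $k-1$ was successful, then Lemma~\ref{lem:release} and \eqref{eq:q} give $q\ge c^2/(3J)$ for this run. Lemma~\ref{lem:tail} with $\epsilon=1/2$ then shows that stage $k$ is successful with conditional probability at least $1-\delta'$.

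All stages therefore succeed with probability at least $1-\delta$. In that case $m=m^{(J)}$ satisfies $q\ge1/(3J)$, by \eqref{eq:q}. The stages $k\ge1$ take $O(J^3c^{-8}\log(J/\delta))$ steps in total, and stage $0$ uses $O(J^3g^{-1}\log(J/\delta))$ trajectories. This gives the stated cost.
\end{proof}

\end{document}
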